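# The Price of Quasi-Uniform Designs in Stochastic Kriging with Gaussian and Inverse Multiquadric Kernels

Claude

*Autonomous unpublished manuscript*

We study how accurate stochastic kriging (SK) can be, uniformly over the input space, when its design points are quasi-uniform. The kernel is Gaussian or inverse multiquadric with known parameters, and the noise is normal with known variances bounded away from zero and infinity. For a large budget $B$, put $N=\log B/\log\log B$ for the first kernel and $N=\log B$ for the second. Unrestricted designs reach the optimal maximum predictive variance, of order $N^d/B$, with $O(N^d)$ points. On a convex body with $C^2$ boundary in dimension $d\ge2$, we prove that quasi-uniform designs need, and can make do with, of order $k_*=N^{2d^2/(2d-1)}$ points. The transition is abrupt. With a small constant multiple of $k_*$ points, every quasi-uniform design loses a factor $\exp(cN^{(d-1)/(2d-1)})$, however the budget is allocated. If the sample means must also have comparable variances, the best order is $k_*/B$, and it is lost by using either too few or too many points. No convex body has a threshold of smaller order. We also find the thresholds for polytopes, including the cube, and for products of polytopes and smooth convex bodies. The bounds carry over to the uniform error up to a factor $\sqrt{\log N}$.

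CCS Concepts: • **Computing methodologies** → **Uncertainty quantification**.

Additional Key Words and Phrases: Simulation Theory, Metamodeling, Design of Experiments, Lower Bounds, Norming Sets

## 1 Introduction

Stochastic kriging (SK) [4] estimates the mean response surface of a simulation from replicated runs at $k$ design points. Chen, Zhang, Xie, and Zhang [8] gave a uniform error bound for the SK predictor and derived design rules from it. For the Gaussian and inverse multiquadric kernels, they recommend a quasi-uniform design with about $(\log B)^d$ points, and they assume that the sample means have comparable variances. Their Proposition 4, which rests on the sampling inequalities of [18], then bounds the uniform error by $B^{-\eta+o(1)}$ for some $\eta<1/4$. Their analysis gives upper bounds only. It leaves open how much of the gap to $B^{-1/2}$ is due to the proof and how much to the design.

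A related subject in approximation theory is the Runge phenomenon. A polynomial of degree $m$ that is bounded at $k>m$ equispaced points of an interval can be as large as $\exp(cm^2/k)$, and this order is sharp [9, 17]. Consequently, no stable method recovers analytic functions from such points at a geometric rate [15]. Adcock, Platte, and Shadrin [1] extended the theory to other node distributions on an interval, and Platte [14] studied the effect for kernel interpolation. Rieger and Zwicknagl [19] showed that oversampling near the boundary improves kernel error bounds in several dimensions.

In several dimensions, a set is called norming for degree $m$ if it controls the supremum norm of such polynomials up to a constant factor. A grid of order $m^{2d}$ points is norming on a convex body [7]. Without any spacing constraint, $O(m^d)$ points suffice on smooth domains [13] and on all convex bodies [10]. Necessary density conditions for polynomial sampling are studied in [5]. We know of no earlier result that determines the size of the smallest quasi-uniform norming set on a curved domain.

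In this work, we determine that size up to constants and deduce matching upper and lower bounds for SK. Within the design rule of [8], the inverse multiquadric kernel cannot reach the rate $B^{-1/2+o(1)}$. Across all quasi-uniform designs, the number of points needed for optimal accuracy depends on the shape of the input space. It has order $N^4/\log^2N$ on a square and $N^{8/3}$ on a disk, whereas $O(N^2)$ unrestricted points suffice on both. On the disk, dividing the number of points by a constant can multiply the best variance by $\exp(cN^{1/3})$.

Several of our tools are borrowed. The local norm in Section 4.3 is an infinitesimal form of the Dubiner metric used in [10]; see also [6]. Its Bernstein inequality comes from the inscribed ellipse method [20]. Combining localized polynomials with a dimension count is also a known device [10]. Our contribution is to compare this geometry with Euclidean separation. A count of points in caps gives the lower bounds, and the Lovász local lemma produces designs that match them.

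Section 2 sets up the model, and Section 3 states the main results. Section 4 proves the variance bounds. Section 5 discusses design implications, norming sets, and random and grid designs. Section 6 concludes. Three supporting proofs appear in Appendix A.

## 2 Background

### 2.1 Review of Stochastic Kriging

The input space $\mathcal X\subset\mathbb R^d$ is a convex body, that is, a compact convex set with nonempty interior. Replication $j$ at $x$ returns $f(x)+\varepsilon_j(x)$. The noise terms are independent of each other and of $f$. They are normal with mean zero and known variance $\mathsf V(x)\in[\mathsf V_-,\mathsf V_+]\subset(0,\infty)$. The response $f$ is a centered Gaussian process with covariance

$$\text{(G)}\quad \xi^2e^{-\|x-y\|^2/\theta}\qquad\text{or}\qquad\text{(M)}\quad \xi^2(\theta+\|x-y\|^2)^{-b},$$

where $\xi,\theta,b>0$ are known. We put

$$N=\frac{\log B}{\log\log B}\ \text{ for (G)},\qquad N=\log B\ \text{ for (M)}.$$

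An experiment with budget $B$ consists of a design $\mathcal D=\{x_1,\dots,x_k\}\subset\mathcal X$ and replication counts $n_i\ge1$ with $\sum_in_i\le B$. The SK predictor $\mu(x)$ and the predictive variance $\sigma^2(x)$ are the conditional mean and variance of $f(x)$. Write $\bar\sigma=\max_{\mathcal X}\sigma$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of the covariance, and let

$$\mathcal G=\Big\{g\in\mathcal H:\ \|g\|_{\mathcal H}^2+\sum_i\frac{n_i\,g(x_i)^2}{\mathsf V(x_i)}\le1\Big\}.$$

The covariance of $f-\mu$ is the reproducing kernel of the norm with unit ball $\mathcal G$. In particular,

$$\sigma^2(x)=\sup_{g\in\mathcal G}g(x)^2.\tag{1}$$

### 2.2 Designs and Input Spaces

Fix $\rho\ge2$ and $\gamma\ge\mathsf V_+/\mathsf V_-$.

**Definition 1.** *Let $h_{\mathcal D}=\max_{x\in\mathcal X}\min_i\|x-x_i\|$ and $q_{\mathcal D}=\frac12\min_{i\ne j}\|x_i-x_j\|$. The design is quasi-uniform if $h_{\mathcal D}\le\rho\,q_{\mathcal D}$. The allocation is balanced if $\max_i\mathsf V(x_i)/n_i\le\gamma\min_i\mathsf V(x_i)/n_i$.*

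These are the conditions used in [8], with their constants made explicit. Equal allocation is balanced, and every balanced allocation has $n_i\le CB/k$. A volume comparison shows that the points of a quasi-uniform design are at least $ck^{-1/d}$ apart.

Let $S(k,B)$ be the infimum of $B\bar\sigma^2$ over all quasi-uniform $k$-point designs and all allocations. Let $S^{\rm bal}(k,B)$ be the same infimum with the allocation required to be balanced.

**Definition 2.** *The space $\mathcal X$ is admissible if it is the Cartesian product of a convex polytope of dimension $d_0\ge0$ and of $J\ge0$ convex bodies, each with $C^2$ boundary and dimension at least two. Its corner order is $\kappa=d_0+J$.*

A ball has $\kappa=1$, a three-dimensional cylinder has $\kappa=2$, and a cube has $\kappa=d$. We have $\kappa=d$ exactly when $\mathcal X$ is a polytope.

### 2.3 Notation

Constants $c,C$ are positive and may change between occurrences. They depend only on $\mathcal X$, the kernel, $\mathsf V_\pm$, $\rho$, and $\gamma$, as do the constants implicit in $\lesssim$, $\gtrsim$, and $\asymp$. We write $\Pi_m$ for the polynomials of total degree at most $m$, $\|g\|_Z=\sup_Z|g|$, and $\|g\|_\infty=\|g\|_{\mathcal X}$. The Euclidean ball with center $y$ and radius $q$ is $\mathbb B(y,q)$.

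## 3 Limits of Uniform Accuracy under Quasi-Uniform Designs

Near the boundary, an accurate experiment needs more points than an even spread supplies. The results below measure this shortage through

$$k_*=N^{2d^2/(2d-\kappa)},\qquad \Phi=N\Big(\frac{N^d}{k}\Big)^{1/\kappa}.$$

**Theorem 1.** *Let $\mathcal X$ be admissible with corner order $\kappa$. There are constants $c_0,C_0,c,C$ such that the following hold for all sufficiently large $B$ and all $2\le k\le B/2$.*

*(i) Every experiment has $B\bar\sigma^2\gtrsim N^d$. Some experiment with $O(N^d)$ points has $B\bar\sigma^2\lesssim N^d$.*

*(ii) If $k\le C_0N^d$, then $S(k,B)\gtrsim e^{cN}$.*

*(iii) If $C_0N^d\le k\le c_0k_*$, then*

$$N^d+e^{c\Phi}\lesssim S(k,B)\lesssim N^d+e^{C\Phi},\qquad ke^{c\Phi}\lesssim S^{\rm bal}(k,B)\lesssim ke^{C\Phi}.$$

*The upper bounds remain valid up to $k=C_0k_*$.*

*(iv) If $k\ge C_0k_*$, then*

$$S(k,B)\asymp N^d,\qquad S^{\rm bal}(k,B)\asymp N^d\min\{k^{1/(2d)},N\}^{\kappa}.$$

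*The lower bounds remain valid for every $k$.*

*Moreover, all the lower bounds hold with $\kappa=1$ on an arbitrary convex body.*

Part (i) serves as a benchmark, and we do not claim it as new. It reflects the effective dimension of the kernel (see [11]) and the Kiefer–Wolfowitz theorem [12]. The remaining parts have the following consequences.

**Corollary 1.** *Assume the setting of Theorem 1.*

*(a) If $\mathcal X$ is not a polytope, then $S\asymp N^d$ for $k\ge C_0k_*$, while*

$$S\gtrsim\exp\big(cN^{(d-\kappa)/(2d-\kappa)}\big)\quad\text{for all }k\le c_0k_*.$$

*(b) If $\mathcal X$ is a polytope, then $S\asymp N^d$ for $k\ge C(N^2/\log N)^d$, while $S\gtrsim N^{d+1}$ for $k\le c(N^2/\log N)^d$.*

*(c) We have $\min_kS^{\rm bal}(k,B)\asymp k_*$. If $\mathcal X$ is not a polytope, a sequence $k=k(B)$ attains this order only if $k\asymp k_*$.*

*(d) For kernel (M), $S(k(B),B)=B^{o(1)}$ if and only if $k(B)/(\log B)^d\to\infty$.*

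Proof. The quantity $\Phi$ decreases in $k$ and equals $N^{(d-\kappa)/(2d-\kappa)}$ at $k=k_*$. This gives (a). On a polytope, $\Phi=N^2k^{-1/d}$, and comparing $\Phi$ with $\log N$ gives (b).

For (c), note that $N^dk_*^{\kappa/(2d)}=k_*$. Hence (iv) gives $S^{\rm bal}\gtrsim k_*$ for $k\ge c_0k_*$, with a matching upper bound at $k=\lceil C_0k_*\rceil$. For smaller $k$, use (a) when $\kappa<d$. When $\kappa=d$, use (ii), (iii), and the identity $k=k_*\Phi^{-d}$. If $\kappa<d$, then $k_*^{1/(2d)}=o(N)$, so (iv) also shows that $S^{\rm bal}/k_*\to\infty$ whenever $k/k_*\to\infty$.

Part (d) follows from (ii)–(iv), because $\Phi=o(N)$ exactly when $k/N^d\to\infty$. □

The next result converts these statements into statements about the uniform error. Its first part follows the entropy argument of [22], and the proof is in Appendix A.2.

**Proposition 1.** *Let $\mathcal X$ be a convex body, $B$ sufficiently large, and $\alpha\in(0,1)$. For every experiment,*

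$$\mathrm P\Big(\|\mu-f\|_\infty\le C\bar\sigma\sqrt{\log(N/\alpha)}\Big)\ge1-\alpha.$$

*Conversely, every predictor $\hat f$ based on the same data satisfies $\mathrm P(\|\hat f-f\|_\infty\le\alpha\bar\sigma)\le\alpha$.*

## 4 Analysis of the Predictive Variance

The kernels are stationary, so we may assume that $0$ is an interior point of $\mathcal X$.

### 4.1 Reduction to Polynomials

Put $w_i=n_i/B$, so that $\sum_iw_i\le1$. Define

$$\Gamma_m=\sup_{0\ne p\in\Pi_m}\frac{\|p\|_\infty^2}{\sum_iw_ip(x_i)^2},\qquad \Lambda_m=\sup_{0\ne p\in\Pi_m}\frac{\|p\|_\infty}{\|p\|_{\mathcal D}}.$$

Both may be infinite, and $\Gamma_m\ge\Lambda_m^2\ge1$.

**Lemma 1.** *For every convex body there are constants $0<a\le1\le A$ with the following property. Put $m_-=\lfloor aN\rfloor$ and $m_+=\lceil AN\rceil$. For large $B$, every experiment satisfies*

$$\min\{\Gamma_{m_-},B^{1/2}\}\lesssim B\bar\sigma^2\lesssim\Gamma_{m_+}.$$

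The proof is in Appendix A.1.

We use two classical facts about polynomials. First, let $\mathcal C$ be convex, $z\in\mathcal C$, $\lambda\ge1$, and $p\in\Pi_m$. Chebyshev's inequality along rays from $z$ bounds the growth of $p$ by $T_m(2\lambda-1)\le(\sqrt\lambda+\sqrt{\lambda-1})^{2m}$. Hence

$$\|p\|_{z+\lambda(\mathcal C-z)}\le\min\big\{(4\lambda)^m,\ e^{2m\sqrt{\lambda-1}}\big\}\,\|p\|_{\mathcal C}.\tag{2}$$

Second, the Fejér kernel $F_M(\vartheta)=\big(\sin M\vartheta/(M\sin\vartheta)\big)^2$ is a polynomial of degree $M-1$ in $\sin^2\vartheta$. It satisfies $F_M(0)=1$ and

$$0\le F_M(\vartheta)\le\min\Big\{1,\frac1{M^2\sin^2\vartheta}\Big\},\qquad F_M(\vartheta)\ge\tfrac12\ \text{ if }|\sin\vartheta|\le\tfrac1{2M}.\tag{3}$$

### 4.2 Lower Bounds

In this subsection, $\mathcal X$ is either admissible with corner order $\kappa$, or an arbitrary convex body with $\kappa=1$.

**Lemma 2.** *There is an affine function $u:\mathcal X\to[0,1]$, vanishing at some $z\in\mathcal X$, whose caps $U_\tau=\{x\in\mathcal X:u(x)\le\tau\}$ have volume at most $C\tau^{(d+\kappa)/2}$. If the points of $\mathcal D$ are at least $c_*k^{-1/d}$ apart for some real $k\ge1$, then*

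$$|\mathcal D\cap U_\tau|\le Ck\tau^{(d+\kappa)/2}\qquad\text{for }\tau\ge k^{-1/d},\tag{4}$$

*where $C$ also depends on $c_*$.*

Proof. For a polytope, choose $u$ to vanish only at a vertex. Then $U_\tau$ has diameter at most $C\tau$.

For any convex body, let $z$ be a point farthest from the origin, and let $u(x)$ be a small positive multiple of $z\cdot(z-x)$. Then $U_\tau$ lies in a cap of height $C\tau$ of the ball $\mathbb B(0,\|z\|)$, so its volume is at most $C\tau^{(d+1)/2}$. For a product, average the functions of the factors.

To prove (4), take $\lambda=ck^{-1/d}$ with $c$ small. The sets $x_i+\lambda(\mathcal X-x_i)$ are disjoint and have volume $\asymp1/k$. Those with $x_i\in U_\tau$ lie in $U_{\tau+\lambda}$. □

**Lemma 3.** *Let $0<r\le1$, and let $j$ be an integer with $1\le j\le mr/33$. There is a subspace $\mathcal V\subset\Pi_m$ of dimension $\binom{j+d}{d}$ such that every $p\in\mathcal V$ satisfies, on $\mathcal X$,*

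$$|p(x)|\le\psi(x)\|p\|_\infty,\qquad \psi(x)=\min\Big\{1,\Big(\frac{r^2}{4u(x)}\Big)^j\Big\}.$$

Proof. Put $M=\lceil16/r\rceil$ and $\tau_0=1/(4M^2)$. Let $F(x)=F_M(\vartheta)$, where $\sin^2\vartheta=u(x)$. Define $\mathcal V=\{PF^{2j}:P\in\Pi_j\}$. Its members have degree at most $j(1+32/r)\le m$.

Let $p=PF^{2j}$. By (3), $\|P\|_{U_{\tau_0}}\le4^j\|p\|_\infty$. If $u(x)=\tau>\tau_0$, then $x\in z+(\tau/\tau_0)(U_{\tau_0}-z)$. Hence (2) and (3) give

$$|p(x)|\le(16M^2\tau)^j(M^2\tau)^{-2j}4^j\|p\|_\infty\le\Big(\frac{r^2}{4\tau}\Big)^j\|p\|_\infty .$$

If $u(x)\le\tau_0$, then $\psi(x)=1$. □

Write $k_m=m^{2d^2/(2d-\kappa)}$ and $\Phi_m=m(m^d/k)^{1/\kappa}$.

**Proposition 2.** *Let $m\ge33d$, and suppose that the points of $\mathcal D$ are at least $c_*k^{-1/d}$ apart for some real $k\ge1$. The constants below may depend on $c_*$ and $C_*$.*

*(a) If all $w_i\le C_*/k$, then $\Gamma_m\gtrsim m^d\min\{k^{1/(2d)},m\}^\kappa$.*

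*(b) If $m^d\le k\le c_1k_m$ for a small enough constant $c_1$, then $\Lambda_m\ge e^{c\Phi_m}$. If in addition all $w_i\le C_*/k$, then $\Gamma_m\gtrsim ke^{c\Phi_m}$.*

*Every experiment, separated or not, satisfies $\Gamma_m\ge\dim\Pi_m$.*

Proof. Suppose that $\Gamma_m<\infty$, and let $(p_l)$ be a basis of $\mathcal V$ that is orthonormal for the weights $w_i$. The sum $\sum_lp_l(x)^2$ is the largest value of $p(x)^2$ over unit vectors $p\in\mathcal V$, so it is at most $\psi(x)^2\Gamma_m$. Summing against the weights gives

$$\dim\mathcal V\le\Gamma_m\sum_iw_i\psi(x_i)^2.\tag{5}$$

The same argument with $\mathcal V=\Pi_m$ and $\psi=1$ proves the last assertion.

Now let $\max\{k^{-1/(2d)},33d/m\}\le r\le1$ and $j=\lfloor mr/33\rfloor$. Then $j\ge d$ and $j\ge mr/66$. On the shell $2^lr^2<u\le2^{l+1}r^2$ we have $\psi^2\le16^{-j}4^{-jl}$. Applying (4) to each shell and summing over $l\ge0$ yields

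$$|\mathcal D\cap U_{r^2}|\le C_1kr^{d+\kappa},\qquad \sum_{x_i\notin U_{r^2}}\psi(x_i)^2\lesssim16^{-j}kr^{d+\kappa}.\tag{6}$$

(a) By (5) and (6), $\Gamma_m\gtrsim(mr)^d/r^{d+\kappa}=m^dr^{-\kappa}$. Take the smallest permitted $r$.

(b) Take $r=\epsilon(m^d/k)^{1/\kappa}$, where $\epsilon\le1$ is fixed so that $C_1\epsilon^\kappa<66^{-d}/d!$. If $c_1$ is small, then $k\le c_1k_m$ implies $r\ge k^{-1/(2d)}$. It also implies $k^{-1/(2d)}\ge33d/m$, because $k_m\le m^{2d}$. So this $r$ is permitted, and

$$|\mathcal D\cap U_{r^2}|\le C_1\epsilon^\kappa(mr)^d<j^d/d!\le\dim\mathcal V.$$

Some nonzero $p\in\mathcal V$ therefore vanishes at every design point in $U_{r^2}$. At the other design points $\psi\le4^{-j}$, so $\Lambda_m\ge4^j$. If $w_i\le C_*/k$, the same $p$ and (6) give

$$\Gamma_m^{-1}\lesssim16^{-j}r^{d+\kappa}\lesssim16^{-j}j^d/k.$$

Since $j\asymp\Phi_m$, both claims follow. □

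### 4.3 Matching Designs

We first describe the scale on which polynomials can vary. Let $\mathcal L$ be the compact family of affine functions $\ell(x)=1-\zeta\cdot x$ that are nonnegative on $\mathcal X$, and put $L=\max_{\ell\in\mathcal L}\|\ell\|_\infty$. The *depth* of $x\in\mathcal X$ is $t(x)=\min_{\ell\in\mathcal L}\ell(x)$. It is comparable to the distance from $x$ to the boundary, and $\{t\ge\tau\}=(1-\tau)\mathcal X$. For interior $x$, define

$$|v|_x=\max_{\ell\in\mathcal L}\frac{|\zeta\cdot v|}{\sqrt{\ell(x)}},\qquad E(x,\delta)=\{y:|y-x|_x\le\delta\},\qquad\omega(x)=\frac1{\operatorname{vol}E(x,1)}.$$

**Lemma 4.** *Let $\mathcal X$ be a convex body and $x$ an interior point.*

*(a) If $\delta\le\frac12\sqrt{t(x)}$ and $y\in E(x,\delta)$, then $\frac12\le\ell(y)/\ell(x)\le\frac32$ for all $\ell\in\mathcal L$. In particular, $y$ is interior, $t(y)\ge t(x)/2$, and the norms $|\cdot|_x$ and $|\cdot|_y$ agree within a factor $2$.*

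*(b) For $p\in\Pi_m$, we have $|\nabla p(x)\cdot v|\le m|v|_x\|p\|_\infty$.*

*(c) There are $\ell_1,\dots,\ell_d\in\mathcal L$ with $|v|_x\le d\max_i|\zeta_i\cdot v|/\sqrt{\ell_i(x)}$ for all $v$.*

*(d) For $x_0\in\mathcal X$, $\ell\in\mathcal L$, and integers $M,j\ge1$, there is $Q\in\Pi_{jM}$ with $Q(x_0)\ge1$ and*

$$0\le Q(y)\le2\min\Big\{1,\frac{L}{M^2\big(\sqrt{\ell(y)}-\sqrt{\ell(x_0)}\big)^2}\Big\}^j\qquad(y\in\mathcal X).$$

Proof. (a) We have $|\ell(y)-\ell(x)|\le\delta\sqrt{\ell(x)}\le\ell(x)/2$.

(b) Let $|v|_x=1$ and $y(\vartheta)=x\cos^2\vartheta+2v\sin\vartheta\cos\vartheta$. For every $\ell\in\mathcal L$,

$$\ell(y(\vartheta))\ge\big(\sqrt{\ell(x)}\,|\cos\vartheta|-|\sin\vartheta|\big)^2\ge0.$$

So this ellipse lies in $\mathcal X$. Apply Bernstein's inequality at $\vartheta=0$ to $p(y(\vartheta))$, a trigonometric polynomial of degree at most $2m$.

(c) Choose $d$ of the vectors $\zeta/\sqrt{\ell(x)}$ with the largest absolute determinant. By Cramer's rule, every other such vector is a combination of them with coefficients in $[-1,1]$.

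(d) Write $\ell(y)=L\sin^2\vartheta$ and $\ell(x_0)=L\sin^2\vartheta_0$ with $\vartheta,\vartheta_0\in[0,\pi/2]$. Put

$$Q=F_M(\vartheta-\vartheta_0)^j+F_M(\vartheta+\vartheta_0)^j.$$

This is an even trigonometric polynomial in $2\vartheta$, hence a polynomial in $\ell(y)$ of degree at most $jM$. The numbers $\sin(\vartheta\pm\vartheta_0)$ have product $\sin^2\vartheta-\sin^2\vartheta_0$, and each is at most $\sin\vartheta+\sin\vartheta_0$ in absolute value. Each is therefore at least $|\sin\vartheta-\sin\vartheta_0|$ in absolute value. Now use (3). □

The next lemma is the only place where the construction uses admissibility. It is proved in Appendix A.3.

**Lemma 5.** *Let $\mathcal X$ be admissible. For all $y\in\mathbb R^d$, $0<q\le1$, and $r\ge0$,*

$$\int_{\mathbb B(y,q)\cap\{t\ge r^2\}}\omega\ \lesssim\ q^d\max\{r,\sqrt q\}^{-\kappa}.$$

*In particular, $\int_{\mathcal X}\omega<\infty$. On a polytope, $\int_{\{t\le\tau\}}\omega\lesssim\tau^{1/3}$.*

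We next show that leaving a boundary layer of depth $r^2$ unresolved costs only a factor $e^{O(mr)}$.

**Lemma 6.** *There is $\epsilon_0\in(0,1/4]$ with the following property. Let $1/m\le r\le1/2$, and let $Z\subset\mathcal X$ meet $E(x,\epsilon_0/m)$ whenever $t(x)\ge r^2/2$. Then every $p\in\Pi_m$ satisfies*

$$\|p\|_{\{t\ge r^2\}}\le2^{d+1}\|p\|_Z,\qquad\|p\|_\infty\le2^{d+1}e^{4mr}\|p\|_Z.\tag{7}$$

Proof. Let $x_0$ maximize $|p|$ on $\{t\ge r^2\}=(1-r^2)\mathcal X$, and normalize so that $|p(x_0)|=1$. By (2), $\|p\|_\infty\le e^{4mr}$. It remains to show that $\|p\|_Z\ge2^{-d-1}$.

Take $\ell_1,\dots,\ell_d$ from Lemma 4(c) at $x_0$. If $y\in\mathcal X\setminus E(x_0,r/2)$, then for some $i$,

$$|\ell_i(y)-\ell_i(x_0)|>\frac r{2d}\sqrt{\ell_i(x_0)}.$$

Since $\sqrt{\ell_i(x_0)}\ge r$, this forces $|\sqrt{\ell_i(y)}-\sqrt{\ell_i(x_0)}|>r/(6d)$.

Let $Q$ be the product of the $d$ polynomials that Lemma 4(d) gives for $\ell_1,\dots,\ell_d$, with $M=\lceil12d\sqrt L/r\rceil$ and $j=\lceil4mr\rceil+d$. Then $Q(x_0)\ge1$ and $0\le Q\le2^d$ on $\mathcal X$. Outside $E(x_0,r/2)$ we have $Q\le2^d4^{-j}<e^{-4mr}$. Because $mr\ge1$, the product $pQ$ has degree at most $C_2m$ for a constant $C_2\ge1$.

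Thus $|pQ|\ge1$ at $x_0$, and $|pQ|<1$ outside $E(x_0,r/2)$. Its maximum over $\mathcal X$ is attained at some $x^*\in E(x_0,r/2)$, and $t(x^*)\ge r^2/2$ by Lemma 4(a). Pick $z\in Z\cap E(x^*,\epsilon_0/m)$. Lemma 4(a) and (b), applied along the segment from $x^*$ to $z$, give

$$|(pQ)(z)-(pQ)(x^*)|\le2C_2\epsilon_0\|pQ\|_\infty.$$

With $\epsilon_0=1/(4C_2)$, we obtain $|(pQ)(z)|\ge1/2$, and so $|p(z)|\ge2^{-d-1}$. □

It remains to meet all the sets $E(x,\epsilon_0/m)$ while keeping the points apart. These sets are thin near the boundary, but they can be long in tangential directions. This leaves room to stagger the points.

**Proposition 3.** *Let $\mathcal X$ be admissible. There is $c_2>0$ with the following property. Let $k$ be sufficiently large, $1/m\le r\le1/2$, and $s\ge1$ an integer with*

$$s\,m^d\le c_2\,k\max\{r,k^{-1/(2d)}\}^\kappa.\tag{8}$$

*Then some $k$-point design with $h_{\mathcal D}\le2q_{\mathcal D}$ contains $s$ disjoint subsets $Z$, each satisfying (7) and $|Z|\lesssim m^d$. On a polytope, each also satisfies $|Z\cap\{t\le\tau\}|\lesssim m^d\tau^{1/3}$ for all $\tau>0$.*

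Proof. Put $q=C_3k^{-1/d}$. Choose $C_3\ge1$ so that any subset of $\mathcal X$ with mutual distances at least $q$ has fewer than $k$ points. For large $k$ we have $q\le1$.

*Step 1: cells.* Put $\delta=\epsilon_0/(5m)$. Take a maximal family of disjoint cells $T_i=E(y_i,\delta)$ with $t(y_i)\ge r^2/2$.

If $t(x)\ge r^2/2$, then $E(x,\delta)$ meets some $T_i$. By Lemma 4(a), $\ell(y_i)\le3\ell(x)$ for all $\ell\in\mathcal L$, and so $|\cdot|_x\le2|\cdot|_{y_i}$. Hence $T_i\subset E(x,5\delta)$. Any set containing a point of each cell therefore satisfies (7), by Lemma 6.

Since $\operatorname{vol}T_i=\delta^d/\omega(y_i)$, Lemma 4(a) also gives

$$\sum_i\frac{\mathbf 1_{T_i}}{\operatorname{vol}T_i}\ \lesssim\ m^d\,\omega\,\mathbf 1_{\{t\ge r^2/4\}}.\tag{9}$$

Integrating (9) shows that there are $O(m^d)$ cells. A cell that meets $\{t\le\tau\}$ lies in $\{t\le3\tau\}$. On a polytope, Lemma 5 thus bounds the number of such cells by $Cm^d\tau^{1/3}$.

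*Step 2: separation.* Draw $s$ points uniformly from each cell, all independently, and list them as $(X_a)$. By (9), Lemma 5, and (8), every $y$ satisfies

$$\sum_a\mathrm P(\|X_a-y\|\le q)\le Cs\,m^dq^d\max\{r,\sqrt q\}^{-\kappa}\le\tfrac18,$$

provided $c_2$ is small. Let $A_{aa'}$ be the event $\|X_a-X_{a'}\|\le q$. Conditioning on $X_a$ gives $\sum_{a'\ne a}\mathrm P(A_{aa'})\le1/8$.

We use the Lovász local lemma [3, Lemma 5.1.1]. It states that finitely many events can all be avoided if each event $A$ is independent of the family of events outside a set $\mathcal N(A)\cup\{A\}$, and there are numbers $\pi_A\in[0,1)$ with

$$\mathrm P(A)\le\pi_A\prod_{A'\in\mathcal N(A)}(1-\pi_{A'}).$$

Let $\mathcal N(A_{aa'})$ consist of the other events involving $a$ or $a'$. Their probabilities sum to at most $1/4$. With $\pi_A=2\mathrm P(A)$, the product is at least $1/2$, so the condition holds. Some realization thus has all mutual distances greater than $q$. Split it into $s$ sets, each with one point per cell.

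*Step 3: completion.* The realization has fewer than $k$ points. As in [16], repeatedly add a point of $\mathcal X$ farthest from the current set, until there are $k$ points. The insertion distances are nonincreasing. The last one, $h$, is less than $q$ by the choice of $C_3$. The final design therefore has mutual distances at least $h$ and fill distance at most $h$. □

### 4.4 Proof of Theorem 1

*Lower bounds.* Apply Proposition 2 with $m=m_-\asymp N$, together with Lemma 1. The last assertion of Proposition 2 gives the lower bound in (i), and hence the bound $S\gtrsim N^d$ for every $k$. Part (a) gives the lower bound on $S^{\rm bal}$ in (iv) for every $k$. Part (b), with $\Gamma_m\ge\Lambda_m^2$, gives the exponential lower bounds in (iii) when $c_0$ is small.

If $k\le C_0N^d$, the design also satisfies the separation hypothesis with $C_0N^d$ in place of $k$. Part (b) then gives (ii).

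The truncation at $B^{1/2}$ in Lemma 1 does no harm. In the exponential bounds, $\Phi\le N\le\log B$, so it suffices to decrease $c$. All other factors are at most $N^{2d}$. Only Lemmas 1–3 were used, which also proves the final assertion of the theorem.

*Upper bounds.* Put $m=m_+$. By Lemma 1, it suffices to bound $\Gamma_m$. Equal allocation gives $w_i\ge1/(2k)$. When the allocation is unrestricted, we give every point one replication. Since $k\le B/2$, we can then arrange $w_i\ge1/(4|Z|)$ on each of up to two chosen subsets $Z$.

Suppose that $k\ge C_0k_*$. Apply Proposition 3 with $r=1/m$ and

$$s=\big\lfloor c_2\,k\,m^{-d}\max\{1/m,k^{-1/(2d)}\}^\kappa\big\rfloor.$$

Since $k_*^{1-\kappa/(2d)}=N^d$, we have $s\ge1$ when $C_0$ is large. By (7), each of the $s$ subsets contains a point where $|p|\gtrsim\|p\|_\infty$. Equal allocation therefore gives

$$\Gamma_m\lesssim k/s\lesssim m^d\min\{k^{1/(2d)},m\}^\kappa.$$

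Concentrating the budget on one subset gives $\Gamma_m\lesssim m^d$. This proves (iv). Using that subset as the whole design proves (i).

Now suppose that $C_0N^d\le k\le C_0k_*$. Apply Proposition 3 with degree $2m$, $s=1$, and

$$r=\max\big\{1/m,\ \big((2m)^d/(c_2k)\big)^{1/\kappa}\big\}.$$

Here $r\le1/2$ when $C_0$ is large, and $mr\lesssim1+\Phi$. Call the resulting subset $Z$. By (7), equal allocation gives $\Gamma_m\lesssim ke^{C\Phi}$, and concentrating on $Z$ gives $\Gamma_m\lesssim m^de^{C\Phi}$. This proves (iii) for $S^{\rm bal}$. It also proves (iii) for $S$ when $\Phi\ge c_3\log N$, for any fixed $c_3>0$.

For large $B$, the remaining case $\Phi<c_3\log N$ occurs only on a polytope. Let $Z'=Z\cap\{t\le1/m\}$, so that $|Z'|\lesssim m^{d-1/3}$. Concentrate the budget on both $Z$ and $Z'$. If $p\in\Pi_m$ and $\sum_iw_ip(x_i)^2\le1$, then

$$\|p\|_Z\lesssim m^{d/2},\qquad\|p\|_{Z'}\lesssim m^{d/2-1/6}.$$

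Where $t(x)\ge r^2$, the first inequality in (7) gives $|p(x)|\lesssim m^{d/2}$.

Where $t(x)<r^2$, choose $\ell$ with $\ell(x)=t(x)$. Take $Q$ from Lemma 4(d) with $x_0=x$, $M=m$, and $j=1$. For large $B$ we have $r^2\le1/(4m)$, so $Q\le8L/m$ on $Z\setminus Z'$. Applying (7) to $pQ\in\Pi_{2m}$ gives

$$|p(x)|\lesssim e^{C\Phi}\|pQ\|_Z\lesssim e^{C\Phi}m^{d/2-1/6}\lesssim m^{d/2},$$

provided $c_3$ is small. Hence $\Gamma_m\lesssim m^d$. □

## 5 Discussion and Extension

### 5.1 Implications for Simulation Experimental Design

Proposition 4 of [8] uses a quasi-uniform design, a balanced allocation, and $k\asymp(\log B)^d$. Our results do not contradict that upper bound, but they show how far it can be improved.

First, for kernel (M), Corollary 1(d) and Proposition 1 show that the uniform error under this rule is at least of order $B^{-1/2+c}$, for any predictor. The constant $c>0$ depends on the bound on $k/(\log B)^d$. The loss belongs to the design, so no sharper analysis can remove it.

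Second, for kernel (G) on the cube, the best experiment under this rule has

$$\log(B\bar\sigma^2)\asymp\frac{\log B}{(\log\log B)^2}.$$

Its uniform error is $B^{-1/2+o(1)}$, which improves on the exponent in [8]. It still exceeds the optimum by more than any power of $\log B$.

Third, even the best choice of $k$ leaves a balanced quasi-uniform experiment a factor $k_*/N^d$ above the optimal variance. Removing this factor requires giving up balance or quasi-uniformity.

Table 1. Orders of magnitude given by Theorem 1 and Corollary 1. The last three columns concern quasi-uniform designs.

| Input space | $(d,\kappa)$ | Optimal $B\bar\sigma^2$ | Points needed to reach it | $\min_kS^{\rm bal}$ | $S^{\rm bal}$ for $k\ge C_0N^{2d}$ |
|---|---|---|---|---|---|
| Disk | $(2,1)$ | $N^2$ | $N^{8/3}$ | $N^{8/3}$ | $N^3$ |
| Square | $(2,2)$ | $N^2$ | $N^4/\log^2N$ | $N^4$ | $N^4$ |
| Ball | $(3,1)$ | $N^3$ | $N^{18/5}$ | $N^{18/5}$ | $N^4$ |
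| Cylinder | $(3,2)$ | $N^3$ | $N^{9/2}$ | $N^{9/2}$ | $N^5$ |
| Cube | $(3,3)$ | $N^3$ | $N^6/\log^3N$ | $N^6$ | $N^6$ |

On the curved spaces in Table 1, the last two columns differ. Under balance, heavy replication at $k\asymp k_*$ well-placed points beats every much denser quasi-uniform design by an unbounded factor, even when the noise variance is constant.

### 5.2 Norming Sets, Random Designs, and Grids

The polynomial result behind Theorem 1 may be of separate interest.

**Theorem 2.** *Let $\mathcal X$ be admissible, and let $\Lambda_m(k)$ be the infimum of $\Lambda_m$ over quasi-uniform $k$-point sets. With $k_m=m^{2d^2/(2d-\kappa)}$ and $m$ large,*

$$\Lambda_m(k)\le C\ \ \text{ if }k\ge Ck_m,\qquad\log\Lambda_m(k)\asymp m\Big(\frac{m^d}{k}\Big)^{1/\kappa}\ \text{ if }Cm^d\le k\le ck_m.$$

Proof. The lower bound is Proposition 2(b). For the upper bounds, use Proposition 3 with $s=1$, taking $r=1/m$ in the first case and $r=(m^d/(c_2k))^{1/\kappa}$ in the second. □

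For $d=1$, this is the order found by Coppersmith and Rivlin [9], and $\log\Lambda_m(k)$ decreases gradually to a constant. For $\kappa<d$, it falls from order $m^{(d-\kappa)/(2d-\kappa)}$ to $O(1)$ while $k$ changes by a constant factor.

The two standard ways of spreading points evenly miss this gain.

**Proposition 4.** *Let $\mathcal X$ be admissible and $B$ large.*

*(a) Fix $\alpha\in(0,1)$. Suppose that each design point is uniformly distributed on $\mathcal X$, with any dependence, and that $N^d\le k\le c_\alpha N^{d+\kappa}$ for a small constant $c_\alpha>0$. With probability at least $1-\alpha$, every allocation has $B\bar\sigma^2\gtrsim e^{c_\alpha\Phi}$.*

*(b) If $\mathcal D$ lies in a translate of $h\mathbb Z^d$ with $CN^{-2}\le h\le1/N$, then every allocation has $B\bar\sigma^2\gtrsim e^{cN^2h}$.*

Proof. Put $m=m_-$. For (a), Lemma 2 and Markov's inequality give $|\mathcal D\cap U_{r^2}|\le Ckr^{d+\kappa}/\alpha$ with probability at least $1-\alpha$, for any fixed $r$. Repeat the proof of the bound on $\Lambda_m$ in Proposition 2(b), with $\epsilon$ depending on $\alpha$. The condition $r\ge k^{-1/(2d)}$ is no longer needed, and $mr\ge33d$ holds when $c_\alpha$ is small.

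For (b), project $\mathcal X$ and $\mathcal D$ onto the first axis. Apply Proposition 2(b) in dimension one with $k=1/h$. In both parts, conclude with Lemma 1. □

For example, consider the disk with $k=\lceil C_0N^{8/3}\rceil$. The design of Proposition 3, suitably allocated, has optimal order. Uniform random points lose a factor $\exp(cN^{1/3})$ with probability at least $1/2$. A Cartesian grid with spacing of order $k^{-1/2}$ loses a factor $\exp(cN^{2/3})$.

## 6 Conclusion

For the Gaussian and inverse multiquadric kernels on admissible input spaces, we determined the number of quasi-uniform points that SK needs for optimal maximum variance, the loss from using fewer, and the further cost of a balanced allocation. The answers depend on the input space through its dimension and corner order.

The results are asymptotic in the slowly growing quantity $N$, and their constants are not explicit. They assume known noise variances and kernel parameters, and they determine the uniform error only up to a factor $\sqrt{\log N}$. We do not know whether the jump between $c_0k_*$ and $C_0k_*$ occurs at a single critical constant. The exact threshold for convex bodies outside the admissible class also remains open.

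## A Proofs in Sections 3 and 4

### A.1 Proof of Lemma 1

Let $\mathcal X\subset\mathbb B(0,R)$, and write $G_s(x,y)=e^{-s\|x-y\|^2}$. Kernel (M) is the mixture $\int_0^\infty G_s\,\nu(ds)$, where $\nu(ds)=\xi^2s^{b-1}e^{-\theta s}ds/\Gamma(b)$.

*Upper bound.* Let $\|g\|_{\mathcal H}\le1$, and let $\varrho$ be the spectral measure of the covariance. The spectral representation and the Cauchy–Schwarz inequality extend $g$ holomorphically, with

$$|g(x+\mathrm iy)|^2\le\int e^{-2\zeta\cdot y}\varrho(d\zeta).$$

The right side equals $\xi^2e^{4\|y\|^2/\theta}$ for (G). For (M), it equals $\xi^2(\theta-4\|y\|^2)^{-b}$ when $4\|y\|^2<\theta$.

Expand $g$ in products of Chebyshev polynomials on $[-R,R]^d$. The coefficient with multi-index $\mathbf j$ is at most $2^d\beta^{-|\mathbf j|}$ times the supremum of $|g|$ on the product of Bernstein ellipses with parameter $\beta>1$. Truncate at total degree $m$. For (M), a fixed $\beta$ close to $1$ gives an error at most $Ce^{-cm}$. For (G), $\beta=\sqrt m$ gives an error at most $C^mm^{-m/4}$. So, for a large constant $A$,

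$$\|g-p\|_\infty\le1/B\quad\text{for some }p\in\Pi_{m_+}.\tag{10}$$

If $g\in\mathcal G$, then $\sum_iw_ig(x_i)^2\le\mathsf V_+/B$, and hence $\sum_iw_ip(x_i)^2\lesssim1/B$. It follows that $\|g\|_\infty^2\lesssim\Gamma_{m_+}/B$. Now apply (1).

*Lower bound.* Let $m=m_-$ and $p\in\Pi_m$ with $\|p\|_\infty=1$. We construct $g=p\phi$ with $c\le\phi\le1$ on $\mathcal X$ and $\|g\|_{\mathcal H}^2\le B^{1/2}$. Given such a $g$, formula (1) yields

$$B\bar\sigma^2\gtrsim\Big(B^{-1/2}+\sum_iw_ip(x_i)^2\Big)^{-1},$$

and optimizing over $p$ proves the claim.

The space $\mathcal X$ contains a cube centered at $0$. Bernstein's growth inequality in each variable and Cauchy's estimates show that the absolute values of the monomial coefficients of $p$ sum to at most $C^m$. In the Hilbert space of $G_s$, the function $e^{-s\|x\|^2}\sum_{\mathbf j}a_{\mathbf j}x^{\mathbf j}$ has squared norm [21]

$$\sum_{\mathbf j}a_{\mathbf j}^2\,\mathbf j!\,(2s)^{-|\mathbf j|}.\tag{11}$$

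For (G), take $\phi=e^{-\|x\|^2/\theta}$. Then $\|g\|_{\mathcal H}^2\le C^mm!$, which is at most $B^{1/2}$ when $a$ is small.

For (M), put $D=\lceil2R^2\rceil$ and

$$\phi(x)=e^{-m\|x\|^2}\sum_{l\le Dm}\frac{(m\|x\|^2)^l}{l!}.$$

Markov's inequality for the Poisson distribution gives $1/2\le\phi\le1$ on $\mathcal X$. The polynomial $e^{m\|x\|^2}g(x)$ has degree at most $(2D+1)m$, and its absolute coefficients sum to at most $C^me^{dm}$. By (11) with $s=m$, the squared norm of $g$ in the space of $G_m$ is at most $C^m$.

For $s\in[m,2m]$, the spectral density of $G_s$ is at least $2^{-d/2}$ times that of $G_m$. Also $\nu([m,2m])\ge C^{-m}$. The spectral density of (M) is therefore at least $C^{-m}$ times that of $G_m$. Hence $\|g\|_{\mathcal H}^2\le C^m\le B^{1/2}$ when $a$ is small. □

### A.2 Proof of Proposition 1

Lemma 1 gives $\bar\sigma\gtrsim B^{-1/2}$. Let $g\in\mathcal G$, and take $p$ from (10). Then $\|p\|_\infty\lesssim\bar\sigma$ by (1).

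Lemma 4(b) bounds the partial derivatives of $p$ by $CN^2\bar\sigma$ on $\{t\ge m_+^{-2}\}$, and (2) extends this bound to $\mathcal X$. Moreover, $g$ is Lipschitz with a fixed constant, because $\varrho$ has a finite second moment. Combining the two estimates gives

$$|g(x)-g(y)|\lesssim N^2\bar\sigma\|x-y\|+\min\{B^{-1},\|x-y\|\}\lesssim N^2\bar\sigma\|x-y\|^{1/2}.$$

The supremum of the left side over $\mathcal G$ is the canonical distance of the Gaussian process $f-\mu$. For $0<\epsilon\le2$, its covering number at radius $\epsilon\bar\sigma$ is therefore at most $(CN^2/\epsilon)^{2d}$. Dudley's entropy bound gives $\mathrm E\|f-\mu\|_\infty\lesssim\bar\sigma\sqrt{\log N}$. By the Borell–TIS inequality, $\|f-\mu\|_\infty$ exceeds its mean by more than $\bar\sigma\sqrt{2\log(1/\alpha)}$ with probability at most $\alpha$. Both tools are in [2].

For the converse, let $\sigma(x)=\bar\sigma$. Given the data, $f(x)$ is normal with standard deviation $\bar\sigma$. An interval of length $2\alpha\bar\sigma$ has conditional probability at most $2\alpha/\sqrt{2\pi}<\alpha$. □

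### A.3 Proof of Lemma 5

For the first assertion, it suffices to prove

$$\omega(x)\lesssim t(x)^{-\kappa/2},\qquad\int_{\mathbb B(y,q)\cap\mathcal X}\omega\lesssim q^{d-\kappa/2}.\tag{12}$$

The function $\zeta\mapsto(\zeta\cdot v)^2/(1-\zeta\cdot x)$ is convex, so the maximum defining $|v|_x$ can be restricted to extreme points of $\mathcal L$. For a product, these come from the individual factors. Thus $E(x,1)$ is a product, $\omega$ is multiplicative, and $t$ is the smallest of the factors' depths. A ball lies in a product of balls of the same radius. It is therefore enough to prove (12) for each factor.

*Polytopes.* The extreme points of $\mathcal L$ are the finitely many facet functions. Choosing among them in Lemma 4(c) gives

$$\omega(x)\lesssim\sum_I\prod_{i\in I}\ell_i(x)^{-1/2},$$

where $I$ ranges over $d$-tuples of facets with linearly independent normals. This proves the first bound in (12) with $\kappa=d$.

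In the coordinates $(\ell_i)_{i\in I}$, a ball of radius $q$ lies in a cube of side $Cq$. The integral of $\tau^{-1/2}$ over any subinterval of $(0,\infty)$ of length $Cq$ is $O(\sqrt q)$. This proves the second bound. The same coordinates show that $\omega\in L^{3/2}(\mathcal X)$. Since $\operatorname{vol}\{t\le\tau\}\lesssim\tau$, Hölder's inequality gives the last assertion of the lemma.

*Bodies with $C^2$ boundary.* There is $R_0>0$ such that every boundary point lies on a ball of radius $R_0$ contained in $\mathcal X$. Let $x$ be at distance $\Delta\le R_0/2$ from the boundary, and let $e$ be the outer unit normal at the nearest boundary point. Then $\mathbb B(x-(R_0-\Delta)e,R_0)\subset\mathcal X$.

Every $\ell\in\mathcal L$ is nonnegative on this ball. Writing $\zeta_\perp$ for the component of $\zeta$ orthogonal to $e$, we obtain

$$\ell(x)\ge\Delta\|\zeta\|+(R_0-\Delta)(\|\zeta\|-\zeta\cdot e)\gtrsim\Delta\|\zeta\|^2+\|\zeta_\perp\|^2.$$

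The second inequality uses $\|\zeta\|\le C$ and $\|\zeta_\perp\|^2\le2\|\zeta\|(\|\zeta\|-\zeta\cdot e)$. Hence $E(x,1)$ contains an ellipsoid with one semiaxis $c\sqrt\Delta$ and all others equal to $c$. Away from the boundary, $\omega$ is bounded. Thus $\omega\lesssim t^{-1/2}$.

Finally, for $\tau\le q$, the part of $\mathbb B(y,q)\cap\mathcal X$ within distance $\tau$ of the boundary has volume $O(\tau q^{d-1})$. Summing over dyadic $\tau\le q$, and using $\omega\lesssim q^{-1/2}$ on the rest of the ball, gives the second bound in (12) with $\kappa=1$. □
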